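\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\protocol}{\textsc{Stake}\xspace}
\newcommand{\trap}{\textsc{Trap}\xspace}
\newcommand{\mypar}[1]{\paragraph{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\title{A short proof of the \textsc{Stake} equilibrium\\ when delays require an isolation attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the \textsc{Stake} equilibrium}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A blockchain can deter double spending by paying the members of a coalition to betray it. The \protocol protocol of Naderi and Gramoli does so with only $\lfloor n/3\rfloor+1$ honest players out of $n$. Their main theorem says that betrayal is an $\epsilon$-$(k,t)$-robust equilibrium once the ratio of stake to liquidity exceeds $p^2$, where $p$ is the success probability of a network isolation attack. A smaller ratio suffices without bribery.

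In this paper, we give a short proof in the same game, with the same thresholds and an explicit $\epsilon$ of the same order. The proof never examines how betrayers fare in a partitioned network, because their whole reward in such runs can be absorbed in $\epsilon$. We use one assumption that the original does not state: when every isolation attempt fails, the players move in lockstep. Some assumption of this kind is necessary, as we show with four players that the theorem fails for an unrestricted scheduler.

\keywords{Blockchain \and Robust equilibrium \and Baiting \and Slashing}
\end{abstract}

\section{Introduction}

When message delays are unpredictable, consensus requires more than two thirds of the participants to be honest if all the others are Byzantine~\cite{DLS88}. Many dishonest participants, however, are merely after money. A protocol can turn these rational players against a coalition by rewarding them for exposing it~\cite{TRAP}.

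The \protocol protocol of Naderi and Gramoli~\cite{NG26} applies this idea to a blockchain in which barely a third of the players are honest. Each player stakes $s$ coins and may spend $\ell$. To fork the chain, the attackers must cut the network, and each of their $m$ attempts succeeds with probability $p$. Consider $k$ rational players and $t$ Byzantine players, of which $f$ are detectable. The main result~\cite[Theorems~3 and~4]{NG26} is that colluding pays at most $\epsilon$ more than betraying, provided that
\[
\frac{s}{\ell}>\frac{k\,p^2}{f+k}\quad\text{without bribery},
\qquad
\frac{s}{\ell}>p^2\quad\text{with bribery}.
\]
Here $\epsilon$ is of order $(mp)^3$ times the gain of a double spend.

Most of the original proof is spent on showing that a betrayer gets paid even though the network is partitioned. This takes a pigeonhole argument on the number of betrayers, a second one on the two rounds of broadcasts, and a lemma on the convergence of the honest players' views. A Chernoff bound, a conditional expectation and three payoff lemmas then lead to the two thresholds. We know of no other proof.

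\mypar{Contributions}
We observe that betrayers need not be paid in a partitioned network at all. At the threshold, their reward is $p^2$ times the gain of a double spend, and some cut succeeds with probability at most $mp$. Giving up the reward in all those runs thus costs a fraction $mp^3$ of this gain, which fits in $\epsilon$. Both pigeonhole arguments disappear, along with the lower bound on the number of betrayers. We also replace the Chernoff bound by the inequality $x-1\le 2\binom{x}{3}$ for $x\ge3$, and obtain both thresholds from one calculation. The full proof, in Appendices~\ref{app:lemmas} and~\ref{app:main}, uses no outside result.

Our statement adds one hypothesis to that of~\cite{NG26}. That paper gives the adversary the scheduler, yet lets its attempts to delay messages fail with probability $1-p$, and does not say how the network behaves when they fail. We assume that the players then move in lockstep (Assumption~\ref{as:quiet}). Without this assumption, the same proof gives a bound in terms of the probability that a betrayer is late. We show that this dependence is unavoidable, so the original $\epsilon$ cannot hold for all schedulers.

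Section~\ref{sec:model} gives the model, Section~\ref{sec:problem} the equilibrium problem and Section~\ref{sec:protocol} the protocol. Section~\ref{sec:main} states the theorem and Section~\ref{sec:analysis} examines its hypotheses. Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:conclusion} closes the paper.

\section{Model}\label{sec:model}

We follow~\cite{NG26}. Let $t_0=\lceil n/3\rceil-1$. The $n$ players comprise a set $T$ of $t\le t_0$ Byzantine players, a set $K$ of $k\ge1$ rational players, and honest players. We have $t+k<n-t_0$, so at least $t_0+1$ players are honest. Signatures cannot be forged and anyone can verify them.

\mypar{Adversary}
The network is partially synchronous~\cite{DLS88}. Every message is eventually delivered, and after a global stabilization time (GST) the players move in lockstep. The Byzantine players and the scheduler form \emph{Nature}, whose strategy is fixed in advance, independently of the strategies of the rational players.

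\mypar{Extensive game}
We consider the game $\Gamma$ of~\cite[Appendix~A]{NG26} at one index of the chain, after the move $\mathit{Attack}$. The Byzantine players choose whether to bribe, and then each rational player chooses $\mathit{Betray}$ or $\mathit{Collude}$. There are no other moves. In particular, only a rational player who chooses $\mathit{Betray}$ claims a reward.

\mypar{Coalitions}
The \emph{attackers} are the $k$ rational players and $f\le t$ detectable Byzantine players. Each attacker \emph{equivocates}, that is, sends conflicting signed messages to honest players, whether or not the fork turns out to succeed. This includes the betrayers, who first pretend to collude. Two quorums of $n-t_0$ players share at least $t_0+1$ players, so a fork needs that many equivocators, and we take $f+k\ge t_0+1$. As in~\cite[Appendix~D]{NG26}, rational players perform all the broadcasts of the protocol whichever move they choose.

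\mypar{Stake and liquidity}
Every player has stake $s$ and liquidity $\ell$. The utility $u_i$ of a rational player $i$ is the expectation of its loot, plus what the protocol pays it, minus its slashed stake.

\section{The Problem of Deterring $\zeta$-uple Spending Attacks}\label{sec:problem}

\mypar{The loot}
Let $\zeta\ge1$ be the number of branches that the attack produces, where $\zeta=1$ means failure. Each attacker steals at most $(\zeta-1)\ell$. With bribery, the $f$ Byzantine attackers divide their part equally among the $k$ rational players. The loot of a rational player therefore lies between $0$ and $(\zeta-1)L$, where
\[
L=\ell\quad\text{without bribery},\qquad
L=\frac{f+k}{k}\,\ell\quad\text{with bribery}.
\]

\mypar{Isolation attacks}
The attackers make $m\ge3$ attempts to cut the network. Each succeeds with probability $p$, independently of the others and of the players' moves. Let $X$ be the number of successes. In~\cite[Appendices~E and~F]{NG26}, a double spend has probability $p^2$, that of two given cuts, while $\zeta\ge3$ branches require $\zeta$ successes among the $m$ attempts. We use only that
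\begin{equation}\label{eq:attack}
\Prob(\zeta=2)\le p^2
\qquad\text{and}\qquad
\zeta\le X\ \text{ whenever }\zeta\ge3 .
\end{equation}
An adversary that could delay messages at will would have $p=1$. The next assumption, which is ours, says what it means for its attempts to fail.

\begin{assumption}\label{as:quiet}
If $X=0$, the players move in lockstep: they start each phase in the same round, and each reads all the messages sent to it in one round before acting in the next.
\end{assumption}

The assumption puts no restriction on the scheduler as soon as one attempt succeeds.

\mypar{The equilibrium}
Write $\rho$ for the strategy of the honest players, $\sigma$ for betrayal and $\tau$ for the attack. The following is Definition~1 of~\cite{NG26}, which adapts a notion of Abraham, Dolev and Halpern~\cite{ADH08}.

\begin{definition}\label{def:robust}
Betrayal is an \emph{$\epsilon$-$(k,t)$-robust equilibrium} of $\Gamma$ after $\mathit{Attack}$ if, for every $i\in K$,
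\[
u_i(\tau_{K\cup T},\rho)\le u_i(\sigma_K,\tau_T,\rho)+\epsilon .
\]
\end{definition}

\section{The \protocol Protocol}\label{sec:protocol}

At each index, \protocol~\cite[Section~4]{NG26} proceeds as follows.

\begin{enumerate}
\item \textbf{Pre-decision phase.} The players run a consensus algorithm that terminates and is accountable: honest players forward the signed messages they receive, and two conflicting messages with the same signer are a proof of fraud. From inside the coalition, a betrayer assembles a \emph{report}, made of proofs of fraud against $t_0+1$ attackers including itself.

\item \textbf{Commit-reveal phase.} Each player broadcasts a ciphertext of its pre-decided block, or of its report if it betrays. Once it holds at least $n-t_0$ ciphertexts, it broadcasts their \emph{list}. Once it holds at least $n-t_0$ lists, it broadcasts its key. It opens the ciphertexts in its own list and in these lists as their keys arrive. An honest player co-signs each valid report that it finds in this way, and broadcasts the signature. Reports also let honest players resolve conflicting pre-decisions before they decide.

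\item \textbf{Settlement.} A proof of fraud moves the culprit's stake to a common wallet. A betrayer becomes \emph{valid} by broadcasting $t_0+1$ co-signatures of its report from players that the report does not accuse. The valid betrayers share the wallet equally, including any stake that reaches it later.
\end{enumerate}

We call a betrayer \emph{on time} if its ciphertext is in the list of every honest player, and \emph{late} otherwise.

\section{Tolerating $\zeta$-uple Spending Attacks}\label{sec:main}

We bound the loot from above and the payment to a betrayer from below. The two lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Why colluding earns little}

Three or more branches need a triple of successful attempts, and counting these triples also accounts for the size of the loot.

\begin{lemma}\label{lem:loot}
$\E[\zeta-1]\le p^2+2\binom m3p^3$.
\end{lemma}

\subsection{Why betraying is paid}

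Let $S=(f+k)s/k$, which is the stake of all the attackers divided by $k$.

\begin{lemma}\label{lem:pay}
\textup{(a)} Every attacker is slashed.
\textup{(b)} A betrayer that is on time is paid at least $S$.
\textup{(c)} Under Assumption~\ref{as:quiet}, every betrayer is on time when $X=0$.
\end{lemma}

\subsection{Attacks with and without bribery}

Both thresholds of~\cite{NG26} are the single condition $S>p^2L$, so we treat them together. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
In the model of Sections~\ref{sec:model} and~\ref{sec:problem}, suppose that
\[
\frac s\ell>\frac{k\,p^2}{f+k}\ \text{ if there is no bribery},
\qquad
\frac s\ell>p^2\ \text{ if there is bribery}.
\]
Under Assumption~\ref{as:quiet}, betrayal in \protocol is an $\epsilon$-$(k,t)$-robust equilibrium with
\[
\epsilon=L\,(mp)^3/3 .
\]
Without Assumption~\ref{as:quiet}, the same holds with $\epsilon=L\bigl(2\binom m3p^3+\delta p^2\bigr)$ for every scheduler that makes each betrayer late with probability at most $\delta$.
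\end{theorem}

The error term in~\cite{NG26} is $\mathcal O(\lambda^{-3})$, where $\lambda=3/(mp)$ and the notation hides the factor $L$. Our first bound equals $9L/\lambda^3$. We do not need the hypotheses $mp<3/e$ and $f\ge1$ made there. The bound also holds per index when the game is repeated, as we explain after the proof.

\section{Analysis}\label{sec:analysis}

Nothing in this section is needed for the proof of Theorem~\ref{thm:main}.

\subsection{Why the scheduler must be restricted}

If $k\le t_0$, the honest and Byzantine players form a quorum on their own. A scheduler can then exclude the betrayers without separating any two honest players. Appendix~\ref{app:late} turns this into the following statement.

\begin{proposition}\label{prop:late}
Let $n=4$, $t=f=k=1$ and $0\le\delta\le1-p^2$. Without Assumption~\ref{as:quiet}, Nature has a strategy satisfying~\eqref{eq:attack} under which a betrayer is late with probability $\delta$, and colluding pays $p^2L-(1-\delta)S$ more than betraying.
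\end{proposition}

As $S$ decreases to the threshold $p^2L$, this advantage tends to $\delta p^2L$. The term in $\delta$ of Theorem~\ref{thm:main} is therefore needed.

Now take $\delta=1-p^2$ and $s=2p^2\ell$, which meets both thresholds. The advantage is at least $p^2(1-4p^2)\ell$, about half the stake. For fixed $m$ and $p\to0$, this is not $\mathcal O(L(mp)^3)$. Hence Theorems~3 and~4 of~\cite{NG26}, with their error term, fail if read as statements about all schedulers. The step that fails is the first lemma of~\cite[Appendix~D]{NG26}, which asserts that some betrayer always becomes valid when enough players betray.

\subsection{How much stake removes the error term}

Under Assumption~\ref{as:quiet}, a betrayer is on time with probability at least $(1-p)^m$. The two bounds~\eqref{eq:two} of Appendix~\ref{app:main} then give $\epsilon=0$ as soon as
\[
(1-p)^m\,S\ \ge\ L\Bigl(p^2+2\tbinom m3p^3\Bigr).
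\]
For example, \cite{NG26} obtains a stake of US\$500 for $p=10^{-3}$, $f=k$, a liquidity of US\$$10^9$ and no bribery. With $m=3$, any larger stake gives $\epsilon\le$ US\$9, and a stake of US\$503 gives $\epsilon=0$.

\subsection{The impact of the double spending probability}

One may prefer to let any two of the $m$ attempts produce a double spend, replacing~\eqref{eq:attack} by the condition that $\zeta\le X$ whenever $\zeta\ge2$. Then $\zeta-1\le\binom X2$, so $\E[\zeta-1]\le\binom m2p^2$. Under Assumption~\ref{as:quiet}, the proof goes through with both thresholds multiplied by $\binom m2$ and with $\epsilon=mp\binom m2p^2L\le L(mp)^3/2$.

\section{Related Work}\label{sec:rw}

The protocol, the game and the two thresholds are due to Naderi and Gramoli~\cite{NG26}. So is the final comparison of the expected loot with a share of the slashed stake. Our contribution is the route to this comparison, and Proposition~\ref{prop:late}.

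\trap~\cite{TRAP} introduced baiting through a commit-reveal phase for one-shot consensus with an honest majority. Dong et al.~\cite{Dong17} had earlier rewarded traitors to break collusion in cloud computing. \textsc{Snare}~\cite[Lemma~6]{SNARE} validates a baiter by counting the honest players that hold its commitment, as we do in Lemma~\ref{lem:pay}(b). It argues that the fork itself delivers the commitment, whereas we rely only on runs in which no cut succeeds.

Budish, Lewis-Pye and Roughgarden~\cite{BLR24} and Avarikioti et al.~\cite{CoBRA} prove limits on what slashing achieves in partial synchrony. Their adversary partitions the network at will, which~\eqref{eq:attack} rules out, so Theorem~\ref{thm:main} does not conflict with their results. Chung and Liu-Zhang~\cite{CL26} show how validators can coordinate an equivocation without being slashed. Such coordination is not a move of $\Gamma$.

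Using binomial moments in place of exponential moments is a standard technique; see Schmidt, Siegel and Srinivasan~\cite{SSS95}. Comparing the best case of a deviation with the worst case of the prescribed strategy is the idea behind Li's obvious dominance~\cite{Li17}.

\section{Discussion and Conclusion}\label{sec:conclusion}

The stake in \protocol can be small because most attacks fail, and a failed attack still pays the betrayers. We showed that these runs alone yield both thresholds of~\cite{NG26}, provided that the network is timely when no cut succeeds. We also showed that some such proviso is necessary.

Like the original theorems, ours concerns the inequality of Definition~\ref{def:robust} and the moves of $\Gamma$. We neither use nor reprove the separate claim that \protocol solves fully accountable agreement~\cite[Theorem~2]{NG26}.

\appendix

\section{Proofs of Lemmas~\ref{lem:loot} and~\ref{lem:pay}}\label{app:lemmas}

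\begin{proof}[of Lemma~\ref{lem:loot}]
For $x\ge3$ we have $2\binom x3=(x-1)\frac{x(x-2)}{3}\ge x-1$. By~\eqref{eq:attack}, every run thus satisfies
\[
\zeta-1\le\mathbf 1_{\{\zeta=2\}}+2\tbinom X3 .
\]
The first term has expectation at most $p^2$. The variable $\binom X3$ counts the triples of successful attempts, so its expectation is $\binom m3p^3$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:pay}]
(a) The conflicting messages of an attacker reach honest players, who forward them. Every honest player thus obtains a proof of fraud against every attacker, and the wallet receives $(f+k)s$.

(b) The $n-t\ge n-t_0$ honest and rational players all broadcast a ciphertext, hence all broadcast a list, hence all broadcast a key. So every honest player opens and co-signs the report of a betrayer that is on time. There are at least $t_0+1$ honest players, and the report accuses none of them since they never equivocate. The betrayer therefore becomes valid. At most $k$ players share the wallet, so it is paid at least $(f+k)s/k=S$.

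(c) When $X=0$, the honest and rational players send their ciphertexts in the same round. Until these arrive, an honest player holds at most its own and $t$ Byzantine ciphertexts. As $t+1\le t+k<n-t_0$, it has not yet sent its list. In the next round it reads all of them before acting, so its list contains the ciphertext of every betrayer. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
With or without bribery, the hypothesis on $s/\ell$ says that $S>p^2L$. Fix a rational player $i$. It is slashed whichever move it makes, by Lemma~\ref{lem:pay}(a). If it colludes, its only income is the loot, which Lemma~\ref{lem:loot} bounds. If it betrays, its income is at least $S$ when it is on time, by Lemma~\ref{lem:pay}(b), and at least $0$ otherwise. Whatever the other rational players choose,
\begin{equation}\label{eq:two}
u_i(\mathit{Collude})\le L\Bigl(p^2+2\tbinom m3p^3\Bigr)-s,
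\qquad
u_i(\mathit{Betray})\ge(1-\delta)S-s,
\end{equation}
where $\delta\le1$ bounds the probability of being late. Subtracting and using $S>p^2L$,
\[
u_i(\mathit{Collude})-u_i(\mathit{Betray})\le L\Bigl(2\tbinom m3p^3+\delta p^2\Bigr).
\]
This is the second claim. Under Assumption~\ref{as:quiet}, Lemma~\ref{lem:pay}(c) lets us take $\delta=\Prob(X\ge1)\le mp$. The first claim follows from
\[
2\tbinom m3+m=\frac{m^3-m(3m-5)}{3}\le\frac{m^3}{3}.
\]
\qed
\end{proof}

\mypar{The repeated game}
Let $\Gamma$ be played at every index with the same parameters and fresh isolation attempts, so that the hypotheses of the theorem hold given any past. Suppose that some rational players decide at each index, in view of the past, whether to collude or betray together, while the others betray. By~\eqref{eq:two}, conditioned on the past, each of them earns at that index at most $\epsilon$ more than if all betrayed there. The expected payoff when all betray does not depend on their earlier moves, since Nature's strategy does not. Averaging over the indices, with or without discounting, bounds the gain by the same $\epsilon$.

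\section{Proof of Proposition~\ref{prop:late}}\label{app:late}

\begin{proof}
Let $a$ and $b$ be honest, $z$ Byzantine and $r$ rational. A quorum has three players. The attackers $z$ and $r$ equivocate by running two copies of the protocol for conflicting blocks. Let $F$ be the event that the first two isolation attempts succeed, so that $\Prob(F)=p^2$.

On $F$, the scheduler connects $a$ only to the first copies and $b$ only to the second, until both have decided. This is the partition of~\cite{DLS88}, and each side is a quorum. If $r$ colludes, both blocks are decided, so $\zeta=2$ and $r$ obtains the loot $L$. If $r$ betrays, it is on time, because each side needs its ciphertext to fill a list. Its report resolves the conflict, so it obtains no loot and is paid $S$.

Outside $F$, the scheduler connects $a$ and $b$ to each other and to the first copies, and postpones the second copies until after the decision. Hence $\zeta=1$ and~\eqref{eq:attack} holds. On an event of probability $\delta$ disjoint from $F$, it also holds back the commit-reveal messages of $r$ until the quorum $\{a,b,z\}$ has completed that phase. The ciphertext of $r$ is then in none of their lists, so no honest player co-signs a report and $r$ is paid nothing. In the remaining runs the commit-reveal phase proceeds in lockstep, so a betrayer is on time and is paid $S$.

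All these delays are finite, so they can end before GST. Player $r$ is slashed in every run. Colluding thus yields $p^2L-s$, and betraying yields $(1-\delta)S-s$. \qed
\end{proof}

\end{document}
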